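\documentclass[onecolumn, 11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Xo}{\mathcal{X}_\circ}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Random Reed--Solomon and Algebraic Geometry Codes Achieve Insertion/Deletion List Decoding Capacity with Order-Optimal List Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
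\maketitle

\begin{abstract}
We prove that random Reed--Solomon codes over linear-sized fields, and randomly punctured algebraic geometry codes over constant-sized fields, achieve the capacity of list decoding from insertions and deletions. Fix a fraction $\gamma$ of insertions and a fraction $\delta<1$ of deletions, not both zero. At rate $1-\delta-\eps$ and large length, the list size is $O(\exp(\Gamma/\eps))$ for an explicit $\Gamma=\Gamma(\gamma,\delta)$, and no linear code improves on it by more than a factor depending on $\gamma$ and $\delta$. The field sizes needed are $2^{O(\eps^{-5})}n$ and $2^{O(\eps^{-5})}$, respectively. The main tool is a theorem stating that random evaluation codes, apart from their constant words, obey the first moment bound of random linear codes for arbitrary linear constraints, including those that link different coordinates. For a constant fraction of errors, these codes approach the generalized half-Singleton bound at list size two, and no linear code does so at a larger list size.
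\end{abstract}

\section{Introduction}
Insertions and deletions (\emph{insdel} errors) have been studied since the work of Levenshtein \cite{lev}, and are now of particular interest in DNA-based storage. They hide from the receiver which coordinate a symbol came from. This is especially troublesome for Reed--Solomon (RS) and algebraic geometry (AG) codes, since a value of a function is of little use without its evaluation point.

In the Hamming metric, the generalized Singleton bound \cite{st} set the target for list decoding. Random RS codes were shown to attain it \cite{bgm}, then to approach it over small fields \cite{gz,agl}, and AG codes brought the field size down to a constant \cite{bdgz}. Levi, Mosheiff and Shagrithaya \cite{lms} showed more generally that random RS codes behave like random linear codes with respect to \emph{local coordinate-wise linear} properties; see \cite{yz} for AG codes. In all of these works a constraint compares several codewords at one coordinate. An insdel constraint has the form $f(\alpha_i)=f'(\alpha_{i'})$ with $i$ and $i'$ possibly different, so it lies outside their scope.

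\subsection{Unique decoding of insdel errors}
Linearity limits the rate to $1/2$ already for one deletion \cite{afc}, and to $\frac{1-\delta}{2}+o(1)$ for a $\delta$ fraction of insdel errors \cite{cghl}. The latter is the \emph{half-Singleton bound}. RS codes attain it over large fields \cite{cst}. Random RS codes approach it over linear-sized fields \cite{cglz}, and randomly punctured AG codes do so over constant-sized fields \cite{vhtag}. These proofs concern two codewords, whose constraints can be ordered so that each one involves a new evaluation point. With more codewords there can be more constraints than evaluation points.

\subsection{List decoding of insdel errors}
Over large alphabets, the capacity of list decoding from $\gamma n$ insertions and $\delta n$ deletions is $1-\delta$, and it is achieved by non-linear codes \cite{hss}. Random linear codes were analyzed in \cite{ltx1} with the argument of Zyablov and Pinsker \cite{zp}, whose list size depends on the field. Binary linear list decodable codes of rate approaching one were constructed in \cite{lgf}. Verma, Hollanti and Tajeddine \cite{vht} proved the \emph{generalized half-Singleton bound}: with list size $L$, a linear code handling a $\delta$ fraction of insdel errors has rate at most $\frac{L}{L+1}(1-\delta)+o(1)$. They showed that their bound is tight for a single error, and asked for codes that achieve it for more errors.

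For RS codes, the guarantee of \cite{ltx2} needs more than $2k$ surviving symbols, where $k$ is the dimension. Li \cite{li} recently showed that $k+1$ surviving symbols suffice, with list size $\binom{2k-1}{k+1}$ and a field of size $O_k(n^{k(k+1)})$. This list is bounded only when $k$ is. To the best of our knowledge, the literature contains no RS codes of constant rate with bounded lists for deletion fractions beyond the unique decoding limit.

\textbf{Our contributions.} Fix $\gamma\ge0$ and $0\le\delta<1$. Let $\psi$ be the function on $[1,\infty)$ that agrees with $\ln$ at the integers and is linear between them, and put
\[
\Gamma=\Gamma(\gamma,\delta)=(1-\delta)\,\psi\Big(2+\frac{\gamma}{1-\delta}\Big).
\]
Our main result (Theorem~\ref{thm:main}) concerns rate $1-\delta-\eps$ and large $n$. It states that random RS codes with $q\ge2^{O(\eps^{-5})}n$, and randomly punctured AG codes with square $q\ge 2^{O(\eps^{-5})}$, are with high probability list decodable from $\gamma n$ insertions and $\delta n$ deletions with list size $O(\exp(\Gamma/\eps))$. If $\gamma+\delta>0$, every long linear code of this rate needs list size $\Omega(\exp(\Gamma/\eps))$ (Theorem~\ref{thm:lower}). The implied constants depend only on $\gamma$ and $\delta$. For a total of $\delta n$ insdel errors with $\delta>0$, which is the model of \cite{vht}, the optimal list size has order $2^{(1-\delta)/\eps}$.

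The main step is Theorem~\ref{thm:avoid}, which extends the first moment bound for random linear codes to random evaluation codes, for an \emph{arbitrary} system of linear constraints. Its proof does not use the GM-MDS theorem. A second ingredient is an entropy inequality for lists (Theorem~\ref{thm:list}).

For a fixed list size in the model of \cite{vht}, and over sufficiently large fields of the same kinds, both families perform as well as random linear codes up to an arbitrarily small loss in rate (Corollary~\ref{cor:rlc}). They approach the generalized half-Singleton bound for $L=2$ (Corollary~\ref{cor:two}), whereas for $L\ge3$ and $\delta>0$ no linear code does (Corollary~\ref{cor:notight}). All results are combinatorial, and we give no efficient decoder.

\section{Notation and preliminaries}
We write $[n]=\{1,\dots,n\}$. For a vector space $V$ and $v\in V$, the element of $V^n$ with $v$ in position $i$ and zeros elsewhere is $v\otimes\be_i$. Entropy is measured in nats. The function $\psi$ is increasing and concave, and $\psi(1+t)\le t\ln2$, with equality for $0\le t\le1$.

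\begin{definition}
A code of length $n$ is $(\gamma,\delta,L)$-list decodable if every word can be obtained from at most $L$ codewords by at most $\gamma n$ insertions and at most $\delta n$ deletions. It is $(\delta,L)$-list decodable if the same holds for at most $\delta n$ insertions and deletions in total.
\end{definition}

Let $\mathcal X$ be a smooth, projective, geometrically irreducible curve over $\F_q$, and let $G\ge0$ be a divisor of degree $D$. Let $\cF$ be a $k$-dimensional subspace of the Riemann--Roch space $\mathcal L(G)$ with $1\in\cF$, and let $\Omega$ be a set of rational points outside the support of $G$. Each $\alpha\in\Omega^n$ defines the \emph{evaluation code} $\{(f(\alpha_1),\dots,f(\alpha_n))\mid f\in\cF\}$.

\begin{construction}\label{con}
Given $1\le k\le n$ with $n\ge4$, choose $\cF$, $\Omega$ and $\omega$ in one of two ways.
\begin{enumerate}
\item (RS codes.) $\cF$ consists of the polynomials of degree less than $k$, $\Omega=\F_q$, and $\omega=q/n$.
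\item (AG codes.) Let $q=p^2$ for a prime power $p$. For every $u\ge1$, the Garcia--Stichtenoth tower \cite{gs} contains a curve of genus at most $p^u$ with more than $(p-1)p^u$ rational points. Take $p^u\ge n$, a rational point $P$, and the least $D$ with $\dim\mathcal L(DP)=k$. By the Riemann--Roch theorem, $D\le2p^u$. Let $\cF=\mathcal L(DP)$, let $\Omega$ consist of the other rational points, and let $\omega=(p-1)/2$.
\end{enumerate}
The code is the evaluation code at a uniformly random tuple $\alpha$ of $n$ distinct points of $\Omega$.
\end{construction}

In both cases
\begin{equation}\label{eq:omega}
|\Omega|\ge\omega\max\{D,n\}\qquad\text{and}\qquad q\le(\omega n)^2 .
\end{equation}

\section{A lower bound on the list size}
We begin with the bound that our codes will match. The plan is to cut a codeword into blocks, each of which can be shifted by one position without leaving the code. By linearity the blocks can then be shifted independently. Such product structures underlie the lower bounds for list recovery in \cite{cz,ls}. Our choice of the cuts adapts the dimension argument of \cite[Lemma 6]{vht}.

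\begin{lemma}\label{lem:cube}
Let $h,s\ge1$ with $2^s>h$, and let $\cC$ be an $[m,k]$ linear code with $k\ge h(m-k+s+1)+1$. There are a partition of $[m]$ into consecutive intervals $J_1,\dots,J_h$ and a codeword $c$ such that, for every $b$:
\begin{enumerate}
\item $c|_{J_b}=(0,w_b)$ for some word $w_b$;
\item the word $v_b$ equal to $(w_b,0)-(0,w_b)$ on $J_b$ and to zero elsewhere is a nonzero codeword;
\item at least $2^s$ codewords are supported on $J_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $c_{m+1}=0$. Say that $c\in\cC$ \emph{splits at} $p\in\{0,\dots,m\}$ if $c_{p+1}=0$ and
\[
(c_2-c_1,\dots,c_{p+1}-c_p,0,\dots,0)\in\cC .
\]
This imposes at most $m-k+1$ linear conditions, and one if $p=0$. For a subcode $U$, let $U[p]$ consist of its words that vanish at positions $1,\dots,p+1$. These words split at every $p'\le p$.

We choose $m=p_h>\dots>p_1>0$ from right to left. Let $U_b$ be the space of codewords that split at $0,p_b,\dots,p_h$, so that $\dim U_b\ge hs$. We maintain $\dim U_b[p_b]=(h-b)s$, which holds for $b=h$. As $p$ goes from $0$ to $p_b$, the dimension of $U_b[p]$ falls from at least $hs$ to $(h-b)s$ in steps of at most one. For $b\ge2$ we can therefore choose $0<p_{b-1}<p_b$ with $\dim U_b[p_{b-1}]=(h-b+1)s$. This space equals $U_{b-1}[p_{b-1}]$, as required.

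Put $p_0=0$, $U=U_1$ and $J_b=\{p_{b-1}+1,\dots,p_b\}$. On $U[p_{b-1}]$, restriction to $J_b$ has kernel $U[p_b]=U_b[p_b]$, so it has rank at least $s$. Every $c\in U$ satisfies 1), and $v_b$ is a codeword because $c$ splits at $p_{b-1}$ and $p_b$. The linear map $w_b\mapsto v_b$ is injective, which gives 3). For a uniformly random $c\in U$, each $w_b$ is zero with probability at most $2^{-s}<1/h$, so some $c$ satisfies 2).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma\ge0$, $0\le\delta<1$, $\gamma+\delta>0$ and $0<\eps<1-\delta$, and let $n$ be large in terms of these. If an $[n,k]$ linear code over any finite field, with $k\ge\lfloor(1-\delta-\eps)n\rfloor$, is $(\gamma,\delta,L)$-list decodable, then
\[
\ln L\ge\frac{\Gamma}{\eps}-\frac{2\Gamma}{1-\delta}-1 .
\]
\end{theorem}
\begin{proof}
Put $R=1-\delta-\eps$ and pass to a subcode with $k=\lfloor Rn\rfloor$. Let $h=\lceil R/\eps\rceil-1$, so that $(1-\delta)/\eps-2\le h<R/\eps$. If $h=0$ there is nothing to prove. Let $m=\lceil(1-\delta)n\rceil$ if $\gamma>0$, and $m=\lceil(1-\delta)n\rceil+h$ if $\gamma=0$. Puncture outside an information set to length $m$. Since $k-h(m-k)$ grows linearly in $n$, Lemma~\ref{lem:cube} applies with a constant $s$ such that $2^s>h+3+\gamma/(1-\delta)$.

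If $\gamma=0$, the word $w_1\cdots w_h$ has length $m-h\ge(1-\delta)n$ and is a subsequence of the $2^h$ codewords $c+\sum_{b\in I}v_b$, $I\subseteq[h]$. This proves the claim.

If $\gamma>0$, let $\theta=(\gamma n-h)/m$. Put $a_b=\lfloor\theta\rfloor+1$ for the $\lfloor(\theta-\lfloor\theta\rfloor)h\rfloor$ shortest blocks and $a_b=\lfloor\theta\rfloor$ for the others. Then $\sum_ba_b|J_b|\le\theta m$. For each $b$, pick $a_b$ codewords $v\notin\{0,v_b\}$ supported on $J_b$, and write down $(0,w_b,0)$ followed by the $a_b$ words $(c+v)|_{J_b}$. The concatenation over all $b$ has length at most $m+\gamma n$. It contains $\prod_b(a_b+2)$ codewords of the punctured code as subsequences. Hence $\ln L\ge h\psi(2+\theta)-\ln(3/2)$, and $\theta\to\gamma/(1-\delta)$ as $n\to\infty$.
\end{proof}

\begin{corollary}\label{cor:notight}
Fix $0<\delta<1$ and $L\ge1$, and let $h=\lfloor\log_2L\rfloor+1$. A $(\delta,L)$-list decodable linear code has rate at most $\frac{h}{h+1}(1-\delta)+o(1)$. For $L\ge3$ this is strictly below the generalized half-Singleton bound.
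\end{corollary}
\begin{proof}
Let $m=\lceil(1-\delta)n\rceil+h$. If $k\ge\frac h{h+1}m+h+1$, then Lemma~\ref{lem:cube} with $s=h$ applies to a punctured subcode of length $m$. As above, it gives $2^h>L$ codewords with a common subsequence of length $m-h$. Finally, $h<L$ for $L\ge3$.
\end{proof}

\section{Evaluation codes avoid small subspaces}
A random linear code of dimension $k$ contains $d$ given independent words with probability at most $q^{-d(n-k)}$. So if a space $S\subseteq(\F_q^d)^n$ has dimension well below $d(n-k)$, it is unlikely to contain $d$ independent codewords. In this section we prove the same for evaluation codes, up to their constant words. We first treat generic evaluation points, and then count the exceptional rational ones.

We extend scalars to the algebraic closure $\Fb$, keeping the names $\cF$ and $S$. Let $\Xo$ be the set of $\Fb$-points of $\mathcal X$ outside the support of $G$. The variety $\Xo^n$ is irreducible. A statement holds for \emph{generic} $\alpha$ if it holds on a nonempty Zariski-open subset. We use two standard facts: projections of constructible sets are constructible, and a dense constructible set contains a nonempty open set.

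For $F\in\cF^d$ write $F(\alpha)=(F(\alpha_1),\dots,F(\alpha_n))$. For a subspace $S\subseteq(\Fb^d)^n$ put
\[
U(S,\alpha)=\{F\in\cF^d\mid F(\alpha)\in S\}.
\]

\begin{definition}
The space $S$ has \emph{slack} $\sigma$ if $\dim(S\cap W^n)\le(n-k-\sigma)\dim W$ for all subspaces $W\subseteq\Fb^d$. For $Z\subseteq[n]$, let $S^Z$ be the sum of $S$ and the space of all vectors supported on $Z$.
\end{definition}

If $S$ has slack $\sigma$, then $S^Z$ has slack $\sigma-d|Z|$. Also, $U(S^Z,\alpha)$ does not depend on $\alpha_i$ for $i\in Z$.

\begin{lemma}\label{lem:conn}
Let $\mathcal O\subseteq\Xo^n$ be nonempty and open. If a function on $\mathcal O$ agrees at any two points of $\mathcal O$ that differ in one coordinate, then it is constant.
\end{lemma}
\begin{proof}
For $\alpha\in\mathcal O$ and each $i$, the set of $\beta$ with $(\beta_1,\dots,\beta_i,\alpha_{i+1},\dots,\alpha_n)\in\mathcal O$ is open and contains $\alpha$. Thus $\alpha$ is joined to a generic $\beta$ by single-coordinate changes within $\mathcal O$. Any two points of $\mathcal O$ are joined to a common $\beta$.
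\end{proof}

The next lemma is the core of the proof. As in \cite{lms}, we measure the solution space against subspaces over the function field. The new point is that the optimal subspace is too rigid to depend on $\alpha$. We can then compare generic points with the case in which all evaluation points coincide.

\begin{lemma}\label{lem:generic}
If $S$ has slack $0$, then $\dim U(S,\alpha)<6d^3$ for generic $\alpha$.
\end{lemma}
\begin{proof}
Write $U_\alpha=U(S,\alpha)$ and $\mathbb K=\Fb(\mathcal X)$. For a $\mathbb K$-subspace $E\subseteq\mathbb K^d$, let $\rk E$ be its dimension over $\mathbb K$, and put
\[
\Phi_\lambda(\alpha,E)=\dim_{\Fb}(U_\alpha\cap E)-\lambda\rk E .
\]
This function is supermodular in $E$. Let $u_e(\alpha)$ be the maximum of $\dim(U_\alpha\cap E)$ over all $E$ of rank $e$. We have $u_e(\alpha)\ge u$ exactly when $U_\alpha$ contains $u$ independent vectors all of whose minors of order $e+1$ vanish. This is a constructible condition, so $u_0,\dots,u_d$ are constant on a nonempty open set $\mathcal O$.

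\emph{Step 1: a fixed subspace.} The convex function $\Phi^*(\lambda)=\max_e(u_e-\lambda e)$ has at most $d$ breakpoints. Put $w=d+1$. For some $\lambda\in\{w,3w,\dots,(2d+1)w\}$, the function $\Phi^*$ is linear on $[\lambda-w,\lambda+w]$, say with slope $-e$. Fix this $\lambda$, and for $\alpha\in\mathcal O$ let $E_\alpha$ maximize $\Phi_\lambda(\alpha,\cdot)$. We claim that $\rk E_\alpha=e$ and
\begin{equation}\label{eq:gap}
\Phi_\lambda(\alpha,E')\le\Phi^*(\lambda)-w\qquad\text{for all }E'\ne E_\alpha .
\end{equation}
If $\rk E'\ne e$, the inequality follows from $\Phi_{\lambda\pm w}(\alpha,E')\le\Phi^*(\lambda)\mp ew$. In particular $\rk E_\alpha=e$. If $\rk E'=e$, then $E'\cap E_\alpha$ and $E'+E_\alpha$ have rank different from $e$, and supermodularity gives \eqref{eq:gap}.

Suppose that $\alpha,\alpha'\in\mathcal O$ differ only in coordinate $i$. The $F\in U_\alpha$ with $F(\alpha_i)=F(\alpha'_i)$ lie in $U_{\alpha'}$ and form a subspace of codimension at most $d$. So $\Phi_\lambda(\alpha',E_\alpha)\ge\Phi^*(\lambda)-d$, and \eqref{eq:gap} forces $E_{\alpha'}=E_\alpha$. By Lemma~\ref{lem:conn}, $E_\alpha$ equals one space $E$ throughout $\mathcal O$.

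If $e=0$, then \eqref{eq:gap} with $E'=\mathbb K^d$ gives $\dim U_\alpha<\lambda d\le6d^3$, and we are done. Assume $e\ge1$. Since $\lambda>d$ and $E$ is a maximizer, for $\alpha\in\mathcal O$ we have:
\begin{equation}\label{eq:span}
\text{every subspace of codimension at most $d$ in $U_\alpha\cap E$ spans $E$ over $\mathbb K$.}
\end{equation}

\emph{Step 2: coinciding points.} Let $\mathcal H=\cF^d\cap E$. Projection onto some $e$ coordinates is injective on $E$, so $\dim\mathcal H\le ek$. For $x\in\Xo$, the space $E(x)=\{F(x)\mid F\in\mathcal H\}$ has dimension at most $e$. Fix a $\mathbb K$-basis of $E$ in $\mathcal H$. Its values form a basis of $E(x)$ for all $x$ in a cofinite set $\mathcal X_1$.

Put $T_\alpha=\prod_iE(\alpha_i)$. On $\mathcal X_1^n$, the number $\dim(S\cap T_\alpha)$ is the nullity of a matrix whose entries are regular in $\alpha$, so its generic value is its minimum. At $\alpha=(x,\dots,x)$ we have $T_\alpha=W^n$ with $W=E(x)$. The slack assumption therefore gives
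\begin{equation}\label{eq:diag}
\dim(S\cap T_\alpha)\le(n-k)e\qquad\text{for generic }\alpha .
\end{equation}

\emph{Step 3: surjectivity.} Let $\mathcal H_i=\{F\in\mathcal H\mid F(\alpha)-F(\alpha_i)\otimes\be_i\in S\}$. This space does not depend on $\alpha_i$. It contains every $F\in U_\alpha\cap E$ with $F(\alpha_i)=0$, so by \eqref{eq:span} it spans $E$ when $\alpha\in\mathcal O$. Hence $\{F(x)\mid F\in\mathcal H_i\}$ has dimension $e$ for all but finitely many $x$. The set of $\alpha$ for which this holds at $x=\alpha_i$ is constructible. It is also dense, as one sees by varying $\alpha_i$ alone.

Thus, for generic $\alpha$ and every $i$, evaluation at $\alpha_i$ maps $\mathcal H_i$ onto $E(\alpha_i)$. For $F\in\mathcal H_i$ we have $F(\alpha)\equiv F(\alpha_i)\otimes\be_i$ modulo $S\cap T_\alpha$. So the evaluation map $\mathcal H\to T_\alpha/(S\cap T_\alpha)$ is onto. Its kernel is $U_\alpha\cap E$, and \eqref{eq:diag} gives
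\[
\dim(U_\alpha\cap E)\le ek-en+(n-k)e=0 .
\]
This contradicts \eqref{eq:span}.
\end{proof}

\begin{lemma}\label{lem:const}
If $S$ has slack $6d^4$, then for generic $\alpha$ every $F\in U(S,\alpha)$ is constant.
\end{lemma}
\begin{proof}
Let $u(Z)$ be the generic dimension of $U(S^Z,\alpha)$. By Lemma~\ref{lem:generic}, $u(Z)<6d^3$ whenever $|Z|\le6d^3$. Start with $Z=\emptyset$ and add elements one at a time as long as some element increases $u(Z)$. The process stops with $|Z|<6d^3$.

On a nonempty open set we now have $U(S^Z,\alpha)=U(S^{Z\cup\{i\}},\alpha)$ for all $i$. The right side does not depend on $\alpha_i$, so by Lemma~\ref{lem:conn} the left side is one fixed space $U^*\supseteq U(S,\alpha)$. For $F\in U^*$, the closed condition $F(\alpha)\in S^Z$ then holds on all of $\Xo^n$. If $v=F(x)-F(x')\ne0$ for some $x,x'$, then $v\otimes\be_i\in S^Z$ for every $i$. This gives $\langle v\rangle^n\subseteq S^Z$, although $S^Z$ has slack $0$.
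\end{proof}

To pass to small fields we use the idea of \cite{gz,agl} that a rank condition should survive the removal of any few coordinates. We replace their exposure arguments by a version of the footprint bound \cite{gh}, proved by the lexicographic recursion of \cite{frr}. Say that a function on $\Xo^n$ has \emph{order} $\Delta$ if, whenever all coordinates but one are fixed, it either vanishes identically or has at most $\Delta$ zeros.

\begin{lemma}\label{lem:foot}
Let $B\subseteq\Omega^n$ and $1\le r\le n$. Suppose that for every $Z\subseteq[n]$ with $|Z|<r$, some nonzero function of order $\Delta$ vanishes on $B$ and does not depend on the coordinates in $Z$. Then $|B|\le\binom nr\Delta^r|\Omega|^{n-r}$.
\end{lemma}
\begin{proof}
We define a set $B^*\subseteq[|\Omega|]^n$ recursively. For $n=0$ let $B^*=B$. Otherwise let $B_j\subseteq\Omega^{n-1}$ consist of the tuples with at least $j$ extensions in $B$, and put $B^*=\bigcup_{j\ge1}B_j^*\times\{j\}$. By induction, $|B^*|=\sum_j|B_j|=|B|$.

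Let $(j_1,\dots,j_n)\in B^*$. We claim that a function $P$ of order $\Delta$ is zero if it vanishes on $B$ and does not depend on the coordinates $i$ with $j_i\le\Delta$. This is clear for $n=0$. For $\alpha'\in B_{j_n}$, the function $P(\alpha',\cdot)$ has at least $j_n$ zeros, and it is constant if $j_n\le\Delta$. In either case it is zero. So $P(\cdot,x)$ vanishes on $B_{j_n}$ for every $x\in\Xo$, and the claim follows by induction.

By the hypothesis, every element of $B^*$ therefore has at least $r$ entries that are at most $\Delta$. Counting such tuples gives the bound.
\end{proof}

\begin{theorem}[Subspace avoidance]\label{thm:avoid}
Let $d,r\ge1$, and let $S\subseteq(\F_q^d)^n$ be a subspace with
\[
\dim S<d\,(n-k-dr-6d^4).
\]
For a uniformly random $\alpha\in\Omega^n$, the probability that $F(\alpha)\in S$ for some $F=(f_1,\dots,f_d)\in\cF^d$ with $1,f_1,\dots,f_d$ linearly independent is at most $\binom nr(dD/|\Omega|)^r$.
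\end{theorem}
\begin{proof}
Let $B$ be the set of these $\alpha$, and put $\nu=n-k-dr-6d^4$. Choose $W_0\subseteq\Fb^d$ to maximize $\dim(S\cap W^n)-\nu\dim W$. The maximum is nonnegative, so $W_0\ne\Fb^d$. Identify $\Fb^d/W_0$ with $\Fb^{d'}$, and let $S_1$ be the image of $S$ in $(\Fb^{d'})^n$. For $W\supseteq W_0$,
\[
\dim\big(S_1\cap(W/W_0)^n\big)=\dim(S\cap W^n)-\dim(S\cap W_0^n)\le\nu\dim(W/W_0).
\]
So $S_1$ has slack $dr+6d^4$. For $\alpha\in B$, the image of $F$ modulo $W_0$ is a nonconstant element of $U(S_1,\alpha)$.

Let $|Z|<r$, and consider the matrix of the evaluation map $\cF^{d'}\to(\Fb^{d'})^n/S_1^Z$. It does not involve $\alpha_i$ for $i\in Z$. By Lemma~\ref{lem:const}, its generic kernel consists of constants, and these lie in the kernel for every $\alpha$. Its rank therefore drops on $B$, so some nonzero minor $P_Z$ vanishes on $B$.

The matrix is the product of a constant matrix and the matrix of $F\mapsto F(\alpha)$. The latter has at most $d$ rows involving $\alpha_i$, with entries in $\cF$. By the Cauchy--Binet formula, $P_Z$ lies in $\mathcal L(dG)$ as a function of each $\alpha_i$. Hence it has order $dD$, and Lemma~\ref{lem:foot} applies.
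\end{proof}

\section{An entropy bound for lists}\label{sec:entropy}
This section isolates the counting problem that remains once Theorem~\ref{thm:avoid} has been applied. Let $\varphi_1,\dots,\varphi_n:V\to Y$ be linear maps between finite-dimensional $\F_q$-spaces, and write $\varphi(A)=\sum_i\varphi_i(A)$. Throughout the section, $0\le\kappa<m\le n$ and $N>0$ are real numbers, and we assume
\begin{equation}\label{eq:exp}
\dim\varphi(A)\ge(n-\kappa)\dim A\qquad\text{for all subspaces }A\subseteq V .
\end{equation}
Fix $\cZ\subseteq Y$ with $|\cZ|\le N$. A \emph{list} is a nonempty set $\cM\subseteq V$ in which every $x$ has $\varphi_i(x)\in\cZ$ for at least $m$ indices $i$. For a list, put
\[
\cM_i=\{x\in\cM\mid\varphi_i(x)\in\cZ\},\qquad\mu_i=|\cM_i|/|\cM|,
\]
so that $\sum_i\mu_i\ge m$. We also write
\[
\rho=m-\kappa,\qquad Q=\frac{n+N}{\rho},\qquad\Lambda(m,N)=\frac{m}{m-\kappa}\,\psi\Big(1+\frac Nm\Big).
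\]
Note that $\Lambda$ is decreasing in $m$.

When the images of the $\varphi_i$ are independent, this is the list recovery setting that Brakensiek, Chen, Dhar and Zhang \cite{bcdz} treat with entropic Brascamp--Lieb inequalities. We follow their use of entropy. Here, however, one element of $\cZ$ may serve many coordinates, and the next lemma lets us account for this.

\begin{lemma}\label{lem:tree}
Let $z$ be a random element of a finite set, and let $\mathcal P_0,\mathcal P_1,\dots,\mathcal P_l$ be successively coarser partitions of that set. Mark some of the steps $j\in[l]$, and let $t$ be the total decrease in the number of blocks over the marked steps. Writing $z_j$ for the block of $\mathcal P_j$ containing $z$, we have $\sum_{j\text{ marked}}H(z_{j-1}\mid z_j)\le\ln(1+t)$.
\end{lemma}
\begin{proof}
After appending an unmarked step, we may assume that $\mathcal P_l$ has one block. We use induction on $l$ for such chains. Let the blocks of $\mathcal P_{l-1}$ have probabilities $w_a$, and let $t_a$ be the marked decrease inside block $a$. The steps before $l$ contribute at most $\sum_aw_a\ln(1+t_a)\le\ln(1+t)$. If step $l$ is marked, then $1+t=\sum_a(1+t_a)$. In that case the total is at most $\sum_aw_a\ln\frac{1+t_a}{w_a}\le\ln(1+t)$, by Jensen's inequality.
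\end{proof}

\begin{lemma}\label{lem:entropy}
For every list $\cM$ there are integers $t_i\ge0$ with $\sum_it_i\le N$ and
\[
\Big(\sum_i\mu_i-\kappa\Big)\ln|\cM|\le\sum_i\mu_i\ln\frac{1+t_i}{\mu_i}.
\]
\end{lemma}
\begin{proof}
Let $X$ be uniform on $\cM$, and write $X_B$ for its class modulo a subspace $B$. Build a chain $V=A_0\supsetneq\dots\supsetneq A_h=0$ by letting $A_s$ minimize
\[
\frac{H(X_B\mid X_{A_{s-1}})}{\dim(A_{s-1}/B)}
\]
over the proper subspaces $B$ of $A_{s-1}$. Call the minimum $\lambda_s$, and put $\lambda_0=0$. Since $A_{s+1}$ was a candidate at step $s$, we have $\lambda_{s+1}\ge\lambda_s$. The chain rule gives $H(X)=\sum_s(\lambda_s-\lambda_{s-1})\dim A_{s-1}$. By \eqref{eq:exp} and summation by parts,
\[
(n-\kappa)H(X)\le\sum_s\lambda_s\big(\dim\varphi(A_{s-1})-\dim\varphi(A_s)\big).
\]
Define
\[
Y_{s,i}=\varphi(A_s)+\sum_{j\le i}\varphi_j(A_{s-1}),\qquad B_{s,i}=\{v\in A_{s-1}\mid\varphi_i(v)\in Y_{s,i-1}\}.
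\]
Then $A_s\subseteq B_{s,i}$ and $\dim(Y_{s,i}/Y_{s,i-1})=\dim(A_{s-1}/B_{s,i})$. The definition of $\lambda_s$ now gives
\begin{equation}\label{eq:flag}
(n-\kappa)H(X)\le\sum_i\sum_sH(X_{B_{s,i}}\mid X_{A_{s-1}}).
\end{equation}
Since $Y_{s,n}=Y_{s-1,0}$, the spaces $Y_{s,i}$ form one chain. They partition $\cZ$ into successively coarser congruence classes. Let $t_i$ be the total decrease in the number of classes over the steps $Y_{s,i-1}\subseteq Y_{s,i}$, $s\in[h]$. Then $\sum_it_i\le N$.

Fix $i$, and let $J$ indicate the event $X\in\cM_i$. Conditioning on $J$ decreases the inner sum in \eqref{eq:flag} by at most $\sum_sI(J;X_{A_s}\mid X_{A_{s-1}})=H(J)$. Given $J=0$, the inner sum is at most
\[
\sum_sH(X_{A_s}\mid X_{A_{s-1}},J=0)=H(X)+\ln(1-\mu_i).
\]
Given $J=1$, let $z=\varphi_i(X)\in\cZ$. The pair $(X_{A_{s-1}},\,z\bmod Y_{s,i-1})$ determines $X_{B_{s,i}}$, and $X_{A_{s-1}}$ determines $z\bmod Y_{s,i}$. So the $s$-th term is at most $H(z\bmod Y_{s,i-1}\mid z\bmod Y_{s,i})$. By Lemma~\ref{lem:tree}, these terms add up to at most $\ln(1+t_i)$.

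Altogether, the inner sum is at most $(1-\mu_i)H(X)+\mu_i\ln\frac{1+t_i}{\mu_i}$. Substituting this into \eqref{eq:flag} proves the lemma.
\end{proof}

We will need a separate estimate for lists of small dimension.

\begin{lemma}\label{lem:lowdim}
A list contained in an affine subspace of dimension $d\le Q$ has at most $(2Q)^d/d!$ elements.
\end{lemma}
\begin{proof}
We use induction, the case $d=0$ being clear. Let $A$ be the direction of the affine subspace, let $Y_i=\sum_{j\le i}\varphi_j(A)$, and let $c_i=\dim(Y_i/Y_{i-1})\le d$. From $(1-\mu_i)(d-c_i)\ge0$ and \eqref{eq:exp},
\[
\sum_i\mu_ic_i\ge\sum_i(\mu_id+c_i-d)\ge\rho d .
\]
Split $\cM_i$ according to $\varphi_i(x)\bmod Y_{i-1}$. Each part lies in an affine subspace of dimension $d-c_i$. All the values $\varphi_i(x)$ are congruent modulo $Y_i$. So the number of parts is at most one plus the decrease in the number of classes of $\cZ$ from $Y_{i-1}$ to $Y_i$. There are thus at most $n+N$ parts in all, and some part $\cM'$ satisfies $c_i|\cM'|/|\cM|\ge d/Q$. In particular $c_i\ge1$, and
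\[
|\cM|\le\frac{c_iQ}{d}\,|\cM'|\le\Big(\frac{2Q}{d}\Big)^{c_i}\frac{(2Q)^{d-c_i}}{(d-c_i)!}\le\frac{(2Q)^d}{d!}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:list}
Every list $\cM$ spans a space of dimension at most $N/\rho$. If $n+N\le\beta\min\{m,N\}$, then $|\cM|\le C_\beta\exp\Lambda(m,N)$, where $C_\beta$ depends only on $\beta$.
\end{theorem}
\begin{proof}
The first claim is the Zyablov--Pinsker argument \cite{zp}. If $d$ elements of $\cM$ form a basis of $A$, then $\varphi(A)$ lies in the span of $\cZ$ and at most $d(n-m)$ further vectors. By \eqref{eq:exp}, $\rho d\le N$.

For the second claim we may discard the zero vector. Choose a nonzero subspace $A$ that maximizes $|\cM\cap A|/(\dim A)^2$. It is spanned by $\cM'=\cM\cap A$. Put $d=\dim A$ and $\zeta=Q/d\ge1$. The first claim gives $|\cM|\le\zeta^2|\cM'|$.

From now on let $\mu_i$ refer to $\cM'$, and put $m'=\sum_i\mu_i\ge m$. By the choice of $A$, the span of $\cM'_i$ has dimension $d_i\ge d\sqrt{\mu_i}$. The space $\varphi(A)$ lies in the span of $\cZ$ and $\sum_i(d-d_i)$ further vectors, so \eqref{eq:exp} gives $\sum_i\sqrt{\mu_i}\le\kappa+N/d$. Consequently,
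\[
\sum_i\mu_i\ln\frac1{\mu_i}\le2\sum_i(\sqrt{\mu_i}-\mu_i)\le\frac{2N}{d}.
\]
The numbers $t_i$ of Lemma~\ref{lem:entropy} are integers, so the concavity of $\psi$ gives $\sum_i\mu_i\ln(1+t_i)\le m'\psi(1+N/m')$. That lemma now yields $\ln|\cM'|\le\Lambda(m,N)+2\zeta$, and hence
\[
\ln|\cM|\le\Lambda(m,N)+4\zeta .
\]
On the other hand, Lemma~\ref{lem:lowdim} gives $|\cM'|\le(6\zeta)^d$, and hence
\[
\ln|\cM|\le3d\ln(6\zeta)=3Q\,\frac{\ln(6\zeta)}{\zeta}.
\]
Since $\Lambda(m,N)\ge(Q/\beta)\ln2$, this second bound is at most $\Lambda(m,N)$ once $\zeta$ exceeds a constant depending on $\beta$. For smaller $\zeta$ we use the first bound.
\end{proof}

\section{Optimal Reed--Solomon and AG codes}
We now combine the two previous sections to analyze Construction~\ref{con}. Adding the same constant to several functions preserves all equalities between their values. We therefore record constraints in $V=\cF/\langle1\rangle$, and write $\bar f$ for the class of $f$.

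\begin{definition}
An \emph{alignment} of $\cM\subseteq\cF$ with a word $y$ gives each $f\in\cM$ a set $I_f\subseteq[n]$ and a strictly increasing map $\pi_f:I_f\to[|y|]$ such that $f(\alpha_i)=y_{\pi_f(i)}$ for $i\in I_f$. Its \emph{constraint space} $K\subseteq V^n$ is spanned by the vectors
\begin{equation}\label{eq:gen}
\bar f\otimes\be_i-\bar f'\otimes\be_{i'}\qquad\text{with }\pi_f(i)=\pi_{f'}(i').
\end{equation}
The alignment is \emph{$\kappa$-sparse} if $\dim(K\cap A^n)\le\kappa\dim A$ for all subspaces $A\subseteq V$.
\end{definition}

\begin{lemma}\label{lem:sparse}
There is an absolute constant $c$ with the following property. Let $d_0,L\ge1$ be integers, let $0<\eta<1$, and let $n$ be large in terms of these. Suppose that $\ln\omega\ge c\,d_0^2\ln(2L)/\eta$ in Construction~\ref{con}. Then, with probability at least $1-2^{-n}$, every alignment of at most $L+1$ functions whose classes span at most $d_0$ dimensions is $(k+\eta n)$-sparse.
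\end{lemma}
\begin{proof}
Suppose that an alignment violates sparsity at $A$. We may assume that $A$ lies in the span of the classes. Choose $h_1,\dots,h_d\in\cF$ whose classes form a basis of this span, with the first $a\ge1$ of them forming a basis of $A$. We record the following data:
\begin{enumerate}
\item the numbers $a$, $d$ and $|\cM|$;
\item the coefficients of each function of $\cM$ with respect to $1,h_1,\dots,h_d$;
\item a basis of $K$ consisting of at most $d_0n$ vectors of the form \eqref{eq:gen}.
\end{enumerate}
For fixed $(f,f')$, the pairs $(i,i')$ in this basis increase in both coordinates, so their two projections determine them. The basis is thus described by two subsets of $[L+1]^2\times[n]$, each of size at most $d_0n$. For an integer $M\ge1$ we have $\sum_{j\le d_0n}\binom{Mn}{j}\le M^{d_0n}(1+1/M)^{Mn}\le(3M)^{d_0n}$. So the number of possible data is at most
\[
d_0^2(L+1)\,q^{(d_0+1)(L+1)}\big(3(L+1)^2\big)^{2d_0n}.
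\]

Each basis vector gives an equation $f(\alpha_i)=f'(\alpha_{i'})$. This is an affine equation in the matrix $(h_b(\alpha_i))_{b,i}$, determined by the data, and its linear part is that basis vector. Taking linear combinations gives $\dim(K\cap A^n)$ independent affine equations in the first $a$ rows. So $(h_1,\dots,h_a)(\alpha)$ lies in a linear space $S$, determined by the data, with $\dim S<a(n-k-\eta n)+1$.

For large $n$, Theorem~\ref{thm:avoid} applies to $S$ with $r=\lceil\eta n/(2d_0)\rceil$. Since $|\Omega|\ge2n$, independent points are distinct with probability at least $2^{-n}$. By \eqref{eq:omega}, each choice of data thus occurs with probability at most $4^n(d_0/\omega)^r\le4^n\omega^{-3r/4}$. Also by \eqref{eq:omega}, $d_0^2(L+1)q^{(d_0+1)(L+1)}\le2^n\omega^{r/4}$ for large $n$. The total probability is at most $8^n(3(L+1)^2)^{2d_0n}\omega^{-r/2}$, which is below $2^{-n}$ if $c$ is large enough.
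\end{proof}

If $k+\eta n<n$, the conclusion implies that the code has dimension $k$. Indeed, if a nonzero $f$ vanished at every $\alpha_i$, it would be nonconstant, and aligning $\{0,f\}$ with the word $0^n$ would give $K=\langle\bar f\rangle^n$.

\begin{lemma}\label{lem:size}
Let $\cM\subseteq\cF$ have a $\kappa$-sparse alignment with a word of length at most $N$, in which $|I_f|\ge m$ for every $f$. Suppose that $\kappa<m\le N$ and $n+N\le\beta m$. Then the classes of $\cM$ span at most $N/(m-\kappa)$ dimensions, and $|\cM|\le C'_\beta\exp\Lambda(m,N)$, where $C'_\beta$ depends only on $\beta$.
\end{lemma}
\begin{proof}
Let $Y=V^n/K$ and $\varphi_i(v)=v\otimes\be_i+K$. Sparsity is exactly condition \eqref{eq:exp}. For every matched position $j$ of the word, the vector $z_j=\varphi_i(\bar f)$ is the same for all $(f,i)$ with $\pi_f(i)=j$. Let $\cZ$ be the set of these vectors, and let $N(z)$ be the number of $j$ with $z_j=z$. The classes of $\cM$ form a list in the sense of Section~\ref{sec:entropy}. Theorem~\ref{thm:list} gives the dimension bound, and shows that there are $O_\beta(\exp\Lambda)$ classes, where $\Lambda=\Lambda(m,N)$.

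It remains to account for the number $s(x)$ of functions in each class $x$. Two functions in one class cannot match the same $i$ to the same $j$. Therefore
\begin{equation}\label{eq:class}
s(x)\,m\le\sum_i\min\{s(x),N(\varphi_i(x))\}.
\end{equation}
If $x\ne0$, the vectors $\varphi_i(x)$ take at least $n-\kappa$ distinct values by \eqref{eq:exp}. So the right side is at most $N+\kappa s(x)$, and $s(x)\le N/\rho$. The same bound holds for $x=0$, since distinct constants use disjoint positions of the word. Note that $N/\rho=O_\beta(\Lambda)$.

Put $\theta=3N/m\le3\beta$. The classes with $s(x)<2\theta$ contribute $O_\beta(\exp\Lambda)$ functions. For any other class, let $m_1$ and $m_2$ count the indices with $N(\varphi_i(x))\ge1$ and $N(\varphi_i(x))\ge\theta$, respectively. By \eqref{eq:class}, $m_1+m_2\ge2m$. So $m_1\ge m+\rho/2$ or $m_2\ge m-\rho/2$.

We apply Theorem~\ref{thm:list} to the classes of each kind, with $3\beta$ in place of $\beta$. For the first kind we use $\cZ$. For the second kind we use $\{z\mid N(z)\ge\theta\}$, which has at most $m/3$ elements. The exponents are
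\[
\Lambda\Big(m+\frac\rho2,N\Big)\le\frac23\Lambda+\ln\beta,\qquad
\Lambda\Big(m-\frac\rho2,\frac m3\Big)=\frac{2m}{3\rho}\ln2\le\frac23\Lambda .
\]
These classes therefore contain $O_\beta(\Lambda\exp(2\Lambda/3))=O_\beta(\exp\Lambda)$ functions.
\end{proof}

\begin{theorem}[List decoding up to capacity]\label{thm:main}
Fix $\gamma\ge0$ and $0\le\delta<1$. There is a constant $C=C(\gamma,\delta)$ such that the following holds for every $0<\eps<1-\delta$ and all sufficiently large $n$. Draw an RS or AG code from Construction~\ref{con} with $k=\lfloor(1-\delta-\eps)n\rfloor$ and $\omega\ge2^{C/\eps^5}$. With probability at least $1-2^{-n}$, the code has dimension $k$ and is both
\[
\big(\gamma,\delta,C\exp(\Gamma/\eps)\big)\text{-list decodable}\qquad\text{and}\qquad\big(\delta,C\,2^{(1-\delta)/\eps}\big)\text{-list decodable}.
\]
\end{theorem}
\begin{proof}
Put $\eta=\eps^2/2$, $\kappa=k+\eta n$, $m_0=(1-\delta)n$ and $\beta=(3+\gamma)/(1-\delta)$. Then
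\[
m_0-\kappa\ge\frac{\eps n}2,\qquad\frac{m_0}{m_0-\kappa}\le(1-\delta)\Big(\frac1\eps+1\Big).
\]
Let $y$ be a received word with at least one candidate codeword. In each error model, every candidate can be aligned with $y$ on at least $m$ positions, and $|y|\le N$, for the following values of $m$ and $N$.

For $\gamma n$ insertions and $\delta n$ deletions, take $m=\max\{m_0,|y|-\gamma n\}$ and $N=m+\gamma n$. Then
\[
\Lambda(m,N)\le\frac{m_0}{m_0-\kappa}\,\psi\Big(2+\frac{\gamma}{1-\delta}\Big)\le\frac\Gamma\eps+\Gamma .
\]
For $\delta n$ errors in total, take $N=|y|=m_0+2g$ and $m=m_0+g$, where $g\ge0$. Then
\[
\frac{\Lambda(m,N)}{\ln2}\le\frac{m_0+2g}{m_0-\kappa+g}\le\max\Big\{2,\frac{m_0}{m_0-\kappa}\Big\}\le\frac{1-\delta}{\eps}+1 .
\]
In both cases $m\le N$, $n+N\le\beta m$ and $N/(m-\kappa)<d_0:=\lfloor2(2+\gamma)/\eps\rfloor+1$. Let $L_1$ and $L_2$ be the integer parts of the two size bounds that Lemma~\ref{lem:size} obtains from these estimates. Apply Lemma~\ref{lem:sparse} with $L=\max\{L_1,L_2\}$. Its condition on $\omega$ holds for large $C$, because $d_0^2\ln(2L)/\eta=O_{\gamma,\delta}(\eps^{-5})$.

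Suppose that in one of the two models $y$ has $L_j+1$ candidates, where $L_j$ is the corresponding bound. If their classes span at least $d_0$ dimensions, then $d_0$ independent ones have a sparse alignment, contrary to the dimension bound of Lemma~\ref{lem:size}. Otherwise the whole alignment is sparse, contrary to its size bound.
\end{proof}

By Theorem~\ref{thm:lower}, the first list size is optimal among linear codes up to a constant factor whenever $\gamma+\delta>0$. So is the second whenever $\delta>0$, since a $(\delta,L)$-list decodable code is $(0,\delta,L)$-list decodable.

\begin{remark}
The proof of Theorem~\ref{thm:main} uses the order of the symbols only to count the bases in Lemma~\ref{lem:sparse}. If the maps $\pi_f$ are merely injective, there are at most $((L+1)^2n^2+1)^{d_0n}$ such bases. Hence, for RS codes with $q\ge n^{C/\eps^4}$, the theorem still holds when the adversary may also permute the received word arbitrarily.
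\end{remark}

We finish with two consequences for a fixed list size. Both use the following observation.

\begin{lemma}\label{lem:pair}
In a $\kappa$-sparse alignment, two distinct functions that are matched to more than $\kappa$ common positions of $y$ have linearly independent classes.
\end{lemma}
\begin{proof}
The functions $f$ and $f'$ cannot both be constant. Suppose that $\bar f'=\lambda\bar f$ with $\bar f\ne0$. The common positions give vectors $\bar f\otimes(\be_i-\lambda\be_{i'})\in K$, with $(i,i')$ increasing in both coordinates. If $\lambda=1$, then $f-f'$ is a nonzero constant, so $i\ne i'$. In all cases the vectors are nonzero and their last nonzero coordinates are distinct. They are therefore independent, which violates sparsity at $\langle\bar f\rangle$.
\end{proof}

\begin{corollary}\label{cor:rlc}
Fix $0<\delta<1$, $L\ge1$ and $0<\eps<1$, let $n$ be large, and let $k+\eps n\le k'\le(1-\delta)n$. Suppose that a uniformly random $k'\times n$ matrix over $\F_q$ generates a $(\delta,L)$-list decodable code with probability at least $1/2$. Then the code of Construction~\ref{con} over $\F_q$, with $\ln\omega\ge2c(L+1)^2\ln(2L)/\eps$, is $(\delta,L)$-list decodable with probability at least $1-2^{-n}$.
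\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:sparse} with $d_0=L+1$ and $\eta=\eps/2$, and put $\kappa=k+\eta n$. Suppose that $L+1$ functions lie within $\delta n$ insdel errors of a word $y$. Their alignment is $\kappa$-sparse. Any two of them are matched to at least $(1-\delta)n>\kappa$ common positions, so their classes are distinct by Lemma~\ref{lem:pair}. Let $V'$ be the span of the classes, and let $d=\dim V'$.

Let $\xi_1,\dots,\xi_n$ be the columns of the random matrix. Call a linear map $\chi:V'\to\F_q^{k'}$ a solution if $\sum_i\langle\chi(v_i),\xi_i\rangle=0$ for all $(v_1,\dots,v_n)\in K$. There are always at least $q^{dk'-\dim K}$ solutions. At most $q^{(d-\dim A)k'}$ maps have kernel $A$, and each is a solution with probability $q^{\dim(K\cap A^n)-\dim K}$. Summing over the at most $q^{d^2}$ nonzero subspaces $A$, the expected number of non-injective solutions is at most $q^{dk'-\dim K}q^{d^2-\eps n/2}$.

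By Markov's inequality, with probability $1-o(1)$ there is an injective solution. The matrix also has full rank with probability $1-o(1)$. The messages $\chi(\bar f)$ then give $L+1$ distinct codewords that align, by the same maps $\pi_f$, with some word of length $|y|$. This contradicts the hypothesis.
\end{proof}

\begin{corollary}\label{cor:two}
Fix $0<\delta<1$ and $0<\eps<1$, and let $n$ be large. If $k\le(\frac23(1-\delta)-\eps)n$ and $\ln\omega\ge25c/\eps$, then the code of Construction~\ref{con} has dimension $k$ and is $(\delta,2)$-list decodable with probability at least $1-2^{-n}$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:sparse} with $d_0=3$, $L=2$ and $\eta=\eps/2$. Put $m_0=(1-\delta)n$ and $\kappa=k+\eta n<\frac23m_0$. Suppose that three functions lie within $\delta n$ insdel errors of a word of length $N$. Align each of them on exactly $m=\lceil(m_0+N)/2\rceil\ge m_0$ positions, by maps $\pi_a:I_a\to[N]$. Their classes $x_1,x_2,x_3$ are pairwise independent by Lemma~\ref{lem:pair}.

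Extend $\pi_a$ linearly to vectors supported on $I_a$. The triples $(u_1,u_2,u_3)$ of such vectors with $\sum_a\pi_a(u_a)=0$ form a space of dimension at least $3m-N\ge m+m_0$. The map $(u_a)\mapsto\sum_ax_a\otimes u_a$ sends this space into $K$. If the $x_a$ are independent, the map is injective, so $3\kappa\ge2m_0$, a contradiction.

Otherwise $\sum_ac_ax_a=0$ with all $c_a\ne0$, and $\dim K\le2\kappa$. The kernel of the map is isomorphic to the space $T$ of vectors $u$ supported on $I_1\cap I_2\cap I_3$ with $\sum_ac_a\pi_a(u)=0$. Hence $\tau=\dim T\ge m+m_0-2\kappa$. Exactly $\tau$ indices occur as the last nonzero coordinate of a vector in $T$. At such an index $i$, the $c_a$ for which $\pi_a(i)$ is maximal must sum to zero. The same holds for first nonzero coordinates, with minimal in place of maximal.

If $c_1+c_2+c_3=0$, no nonempty proper subset of the $c_a$ sums to zero. So $\pi_1(i)=\pi_2(i)$ at $\tau$ indices, and sparsity at $\langle x_1-x_2\rangle$ gives $\tau\le\kappa$. Again $3\kappa\ge2m_0$.

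If $c_1+c_2+c_3\ne0$, exactly two of the $\pi_a(i)$ are maximal at a last index, and exactly two are minimal at a first index. No index is of both kinds, so $2\tau\le m$. This gives $\kappa\ge\frac34m_0$, again a contradiction.
\end{proof}

Together with the case $L=1$ \cite{cghl} and Corollary~\ref{cor:notight}, this settles the asymptotic form of the question in \cite{vht}: for $0<\delta<1$, the generalized half-Singleton bound can be approached exactly when $L\le2$.

\section{Conclusion}
We showed that random RS codes over linear-sized fields and randomly punctured AG codes over constant-sized fields achieve insdel list decoding capacity, with the smallest list size available to linear codes up to a constant factor. Theorem~\ref{thm:avoid} makes no reference to edit distance, and may apply to other channels that move symbols between coordinates. We have not determined the exact optimal rate of these codes for each $L\ge3$, nor optimized the dependence of the field size on $\eps$. Explicit evaluation points and efficient decoders with these parameters are also left open.

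\begin{thebibliography}{99}
\bibitem{lev} V. I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Sov. Phys. Dokl.}, vol. 10, 1966.
\bibitem{st} C. Shangguan and I. Tamo, ``Generalized Singleton bound and list-decoding Reed--Solomon codes beyond the Johnson radius,'' \emph{SIAM J. Comput.}, vol. 52, 2023.
\bibitem{bgm} J. Brakensiek, S. Gopi, and V. Makam, ``Generic Reed--Solomon codes achieve list-decoding capacity,'' in \emph{STOC}, 2023.
\bibitem{gz} Z. Guo and Z. Zhang, ``Randomly punctured Reed--Solomon codes achieve the list decoding capacity over polynomial-size alphabets,'' in \emph{FOCS}, 2023.
\bibitem{agl} O. Alrabiah, V. Guruswami, and R. Li, ``Randomly punctured Reed--Solomon codes achieve list-decoding capacity over linear-sized fields,'' in \emph{STOC}, 2024.
\bibitem{bdgz} J. Brakensiek, M. Dhar, S. Gopi, and Z. Zhang, ``AG codes achieve list-decoding capacity over constant-sized fields,'' arXiv:2310.12898.
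\bibitem{lms} M. Levi, J. Mosheiff, and N. Shagrithaya, ``Random Reed--Solomon codes and random linear codes are locally equivalent,'' arXiv:2406.02238.
\bibitem{yz} C. Yuan and R. Zhu, ``Thresholds for local coordinate-wise linear properties of random one-point AG codes,'' arXiv:2610.12019.
\bibitem{afc} K. A. S. Abdel-Ghaffar, H. C. Ferreira, and L. Cheng, ``On linear and cyclic codes for correcting deletions,'' in \emph{ISIT}, 2007.
\bibitem{cghl} K. Cheng, V. Guruswami, B. Haeupler, and X. Li, ``Efficient linear and affine codes for correcting insertions/deletions,'' \emph{SIAM J. Discrete Math.}, vol. 37, 2023.
\bibitem{cst} R. Con, A. Shpilka, and I. Tamo, ``Reed Solomon codes against adversarial insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023; corrections in vol. 71, 2025.
\bibitem{cglz} R. Con, Z. Guo, R. Li, and Z. Zhang, ``Random Reed--Solomon codes achieve the half-Singleton bound for insertions and deletions over linear-sized alphabets,'' in \emph{ICALP}, 2025.
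\bibitem{vhtag} N. Verma, C. Hollanti, and R. Tajeddine, ``Algebraic geometry codes approach the half-Singleton bound with constant field size,'' arXiv:2609.05017.
\bibitem{hss} B. Haeupler, A. Shahrasbi, and M. Sudan, ``Synchronization strings: List decoding for insertions and deletions,'' in \emph{ICALP}, 2018.
\bibitem{ltx1} S. Liu, I. Tjuawinata, and C. Xing, ``On list decoding of insertion and deletion errors,'' arXiv:1906.09705.
\bibitem{zp} V. V. Zyablov and M. S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Peredachi Inf.}, vol. 17, 1981.
\bibitem{lgf} Y. Li, R. Gabrys, and F. Farnoud, ``Linear list decodable edit-correcting codes with rate approaching 1,'' arXiv:2506.12193.
\bibitem{vht} N. Verma, C. Hollanti, and R. Tajeddine, ``A generalized half-Singleton bound for list decoding of insertion/deletion errors,'' arXiv:2610.23270.
\bibitem{ltx2} S. Liu, I. Tjuawinata, and C. Xing, ``A lower bound on the list-decodability of insdel codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
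\bibitem{li} Y. Li, ``List decoding Reed--Solomon codes from $k+1$ surviving symbols,'' arXiv:2612.44944.
\bibitem{gs} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol. 61, 1996.
\bibitem{cz} Y. Chen and Z. Zhang, ``Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds,'' in \emph{STOC}, 2025.
\bibitem{ls} R. Li and N. Shagrithaya, ``Near-optimal list-recovery of linear code families,'' arXiv:2502.13877.
\bibitem{gh} O. Geil and T. H{\o}holdt, ``Footprints or generalized Bezout's theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{frr} B. Felszeghy, B. R\'ath, and L. R\'onyai, ``The lex game and some applications,'' \emph{J. Symbolic Comput.}, vol. 41, 2006.
\bibitem{bcdz} J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, ``Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities,'' arXiv:2510.13775.
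\end{thebibliography}

\end{document}
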